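\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\Av}{\mathsf A}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\Id}{\mathrm{Id}}

\title{\textbf{Memorizing Faster than Understanding -- A Sharp Threshold for Grokking in Memory-Bounded Linear Estimators}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
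Grokking is often explained as a race in which memorization outruns understanding. We determine who wins this race in the linear teacher-student model of Levi, Beck and Bar-Sinai, with isotropic Gaussian inputs, a Gaussian teacher and noiseless scalar labels. We allow every algorithm that cycles through the $N$ samples in a fixed order, keeps $o(d^2)$ bits of memory and outputs a linear student. Taking $d\to\infty$ with $d/N\to\lambda$, and then the error tolerance $\epsilon\to0$, we find to leading order the least number of epochs needed to reach training accuracy $a<1$. There is a sharp threshold at
\[
\lambda_c=\frac{1-a}{\log(1/a)} .
\]
For $\lambda\le\lambda_c$, no way of fitting is asymptotically faster than learning the teacher. For $\lambda_c<\lambda<1$, fitting is faster than generalizing by an explicit factor, and every asymptotically fastest fit is a memorizing one, with test loss at least $\epsilon^{o(1)}$. At $\lambda=1$ the gap is exponential: $\Theta(\log(1/\epsilon))$ epochs against $\Theta(1/\epsilon)$. The key step is an unconditional lower bound showing that the times spent on understanding and on memorizing add.
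\end{abstract}

\section{Introduction}

A model groks when its test accuracy rises long after its training accuracy~\cite{power}. A common explanation is that two kinds of solution compete. One memorizes the training set, the other captures the rule behind it, and the first is found sooner~\cite{davies,varma,song}. This leaves a basic question open. Is the memorizing solution found sooner because of the optimizer, or because it is easier to compute?

Levi, Beck and Bar-Sinai~\cite{levi} introduced a setting in which the question is clean. A linear student learns a linear teacher in dimension $d$ from $N$ Gaussian samples. A prediction counts as correct when its squared error is at most $\epsilon$, and the grokking time is the delay between the training and test accuracies reaching $95\%$. For gradient flow with $\lambda=d/N<1$, they found a delay that stays bounded as $\epsilon\to0$, while the training time grows like $\log(1/\epsilon)$. They concluded that the effect comes from the accuracy measure and involves no passage from memorization to understanding. They also asked how other optimizers would change the picture.

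We keep their model and their accuracy measure, and optimize over all algorithms that read the data cyclically, keep $o(d^2)$ bits and output a linear student. Their conclusion survives up to a critical value of $\lambda$, and fails beyond it for the fastest algorithms. For any target accuracy $a\in(0,1)$, in the limit $d\to\infty$ followed by $\epsilon\to0$, we prove the following.
\begin{itemize}
\item The optimal time to fit is $(1+o(1))\log(1/\epsilon)/\max(\theta,\varphi)$ epochs. Here $\theta$ is an explicit rate of learning the teacher, and $\varphi$ is an explicit rate of interpolating a fraction $a$ of the samples. The lower bound lets the algorithm use all the data and choose adaptively which samples to fit.
\item The two rates cross at $\lambda_c=(1-a)/\log(1/a)$. For $\lambda_c<\lambda<1$, generalizing takes $\varphi/\theta$ times as long as fitting. At $\lambda=1$ it takes exponentially longer.
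\item For $\lambda<1$ we find the optimal time to produce a student that fits and also has test loss at most $\epsilon^\gamma$, for every $\gamma\in(0,1]$. Above $\lambda_c$ this time increases strictly with $\gamma$. Thus the fastest fits must generalize poorly, although the training set determines the teacher uniquely.
\end{itemize}

\section{Related work}

\paragraph{Grokking}
The thresholded accuracy used in~\cite{levi} comes from~\cite{liu}. Later analyses cover homogeneous networks with weight decay~\cite{lyu}, logistic regression near the separability threshold~\cite{beck}, and overparameterized ridge regression~\cite{xu}. Each of these follows a specified training rule. The race between a fast memorizing solution and a slow generalizing one is proposed in~\cite{davies,varma} and studied through the two time scales in~\cite{song}. We know of no earlier result that decides such a race over a general class of algorithms.

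\paragraph{Lower Bounds for Linear Estimators}
Celentano, Montanari and Wu~\cite{cmw} found the optimal estimation error of general first order methods, which alternate matrix products with Lipschitz row-wise maps. Lower bounds for solving linear systems with adaptive matrix-vector products appear in~\cite{dem,shamir}. Bounds that restrict only memory go back to Raz~\cite{raz}. For Gaussian regression from fresh samples with subquadratic memory, Sharan, Sidford and Valiant~\cite{ssv} proved that $\Omega(d\log\log(1/\epsilon))$ samples are needed for very small $\epsilon$. This was recently improved to $\Omega(d\log(1/\epsilon))$~\cite{openai}. Dagan, Kur and Shamir~\cite{dks} proved that fitting certain linear systems in one pass needs quadratic memory. To compare fitting with generalizing, we need many passes over one sample, exact constants in both rates, and a bound for students that fit only part of the data.

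\paragraph{Methods}
Our algorithm is a block form of approximate message passing, related to expectation propagation~\cite{minka} and mini-batch message passing~\cite{manoel}. We analyze it by Gaussian conditioning~\cite{bolthausen,bm}. The lower bound adapts the density-restoring partitions of communication complexity~\cite{glmwz,gpw} to the orthogonal group. We view a training residual as Gaussian noise plus a control of limited size. This viewpoint comes from work on incremental message passing~\cite{es,mz}.

\section{Optimal training in a linear teacher-student setup}

The teacher $T\sim\cN(0,\Id/d)$ and the inputs $x_1,\dots,x_N\sim\cN(0,\Id)$ are independent vectors in $\R^d$, and $y_i=x_i\cdot T$. We let $d\to\infty$ with $d/N\to\lambda\in(0,\infty)$. ``With high probability'' means with probability tending to one in this limit, with all other parameters fixed. For a student $S\in\R^d$, its error $D=T-S$, and a set $I\subseteq[N]$, put
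\[
\cL_\gen=\|D\|^2,\qquad \cL_I(D)=\frac1N\sum_{i\in I}(x_i\cdot D)^2 .
\]
As in~\cite{levi}, the accuracies at tolerance $\epsilon$ are
\[
\cA_\tr=\frac1N\,\#\{i:(x_i\cdot D)^2\le\epsilon\},\qquad
\cA_\gen=\operatorname{Erf}\sqrt{\frac{\epsilon}{2\cL_\gen}} .
\]
Fix a target $a\in(0,1)$. Then $\cA_\gen\ge a$ is equivalent to $\cL_\gen\le c_a\epsilon$, for a constant $c_a>0$.

A \emph{learner} with $\tau\in\mathbb N$ epochs reads $(x_1,y_1),\dots,(x_N,y_N)$ in this order, $\tau$ times. Between samples it keeps a state of $M=o(d^2)$ bits. Each new state is an arbitrary Borel function of the old state, the current sample, the step number and an independent random seed. The output $S\in\R^d$ is a function of the final state and the seed. There is no limit on computation. The definition covers finite precision versions of full batch gradient descent, cyclic mini-batch SGD, momentum and Adam, with or without weight decay. It also covers deep linear students whose state fits in the memory.

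We write $\tau_\tr$, $\tau_\gen$ and $\tau_\gamma$ for the least number of epochs in which some learner achieves, with high probability, the respective goals
\[
\cA_\tr\ge a,\qquad\quad \cA_\gen\ge a,\qquad\quad \cA_\tr\ge a\ \text{ and }\ \cL_\gen\le\epsilon^\gamma .
\]
The answers involve one function. For $x>0$, let $\rho(x)$ be the unique real solution of
\[
\int_0^1e^{-\rho s}\,ds=x .
\]
It is continuous and decreasing, with $\rho(1)=0$. The \emph{rate of understanding} and the \emph{rate of memorization} are
\begin{equation}\label{eq:rates}
\theta=\max\{\rho(\lambda),0\},\qquad \varphi=\max\{-\rho(\lambda/a),0\}.
\end{equation}
Thus $\theta>0$ exactly when $\lambda<1$, and $\varphi>0$ exactly when $\lambda>a$.

\subsection{Warmup: two strategies with one update rule}

\subsubsection{Losses}

Split the data into $K$ consecutive blocks $(X_k,y_k)$ of nearly equal sizes $m_k$, where the rows of $X_k$ are inputs. Then $m_k/d\to b:=1/(\lambda K)$. Fix a finite sequence of blocks $k(1),k(2),\dots$ to visit. Let $r'$ be the last step before $r$ that visited $k=k(r)$, with $r'=0$ if there is none. Starting from $J_{-1}=0$, $J_0=1$ and $U_{-1}=U_0=0$, set
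\begin{equation}\label{eq:alg}
\begin{aligned}
J_r&=J_{r-1}+b\,(J_{r-1}-J_{r'-1}),\\
U_r&=U_{r-1}+b\,(U_{r-1}-U_{r'-1})+\tfrac1dX_k^T(J_{r-1}y_k-X_kU_{r-1}),
\end{aligned}
\qquad S_r=U_r/J_r .
\end{equation}
This is a mini-batch gradient step, with momentum measured from the previous visit to the same block. It stores $O(K)$ vectors.

\begin{lemma}\label{lem:alg}
Let $r_k$ be the last visit to block $k$ up to step $r$, or $0$ if there is none. Then, in probability,
\[
\|T-S_r\|^2\to\frac1{J_r},\qquad \frac1{m_k}\|X_k(T-S_r)\|^2\to\frac{J_r-J_{r_k-1}}{J_r^2}.
\]
\end{lemma}

The lemma shows two ways to make a training residual small. Cycling through an overdetermined system makes $J_r$ grow, and the student approaches the teacher. Cycling through an underdetermined subsystem makes $J_r$ converge, and the student interpolates that subsystem without approaching the teacher.

\subsubsection{Accuracies}

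Visit all blocks for $t_1$ epochs, and then only the first $\lfloor aK\rfloor+1$ blocks for $t_2$ epochs.

\begin{proposition}\label{prop:upper}
For every $\delta>0$ there are $K$ and $C$ such that the following holds for all integers $t_1,t_2\ge0$. The learner above can be run with $O(d\log d)$ bits. With high probability it has $\cL_\gen\le Ce^{-(\theta-\delta)t_1}$, and it has $\cA_\tr\ge a$ provided that
\[
\epsilon\ge Ce^{-(\theta-\delta)t_1-(\varphi-\delta)t_2}.
\]
\end{proposition}

Both statements are derived in Appendix~\ref{app:alg}.

\subsection{The effect of the optimizer}

\subsubsection{Grokking time}

Our main result says that these two strategies, used one after the other, are optimal.

\begin{theorem}\label{thm:main}
Fix $a,\lambda\in(0,1)$ and $\gamma\in(0,1]$. As $\epsilon\to0$,
\[
\tau_\tr\sim\frac{\log(1/\epsilon)}{\max(\theta,\varphi)},\qquad
\tau_\gen\sim\frac{\log(1/\epsilon)}{\theta},\qquad
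\tau_\gamma\sim\Big(\frac\gamma\theta+\frac{1-\gamma}{\max(\theta,\varphi)}\Big)\log\frac1\epsilon .
\]
These times are attained with $O(d\log d)$ bits. Conversely, fix $\delta>0$ and let $\epsilon$ be small enough. Every learner that uses at most $1-\delta$ times the stated number of epochs reaches the corresponding goal with probability tending to zero.
\end{theorem}

\begin{corollary}\label{cor:threshold}
Let $\lambda_c=(1-a)/\log(1/a)$, which lies in $(a,1)$.
\begin{enumerate}
\item If $\lambda\le\lambda_c$, then $\tau_\gen/\tau_\tr\to1$ as $\epsilon\to0$.
\item If $\lambda_c<\lambda<1$, then $\varphi>\theta$ and
\[
\Delta\tau_{\rm grok}:=\tau_\gen-\tau_\tr\sim\Big(\frac1\theta-\frac1\varphi\Big)\log\frac1\epsilon .
\]
Moreover, let $\delta>0$ and $\delta\theta/(\varphi-\theta)<\gamma<1$, and let $\epsilon$ be small enough. For every learner with at most $(1+\delta)\tau_\tr$ epochs, with high probability,
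\[
\cA_\tr\ge a\quad\Longrightarrow\quad \cL_\gen>\epsilon^\gamma\ \text{ and }\ \cA_\gen\le\epsilon^{(1-\gamma)/2}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $\lambda\le a$ we have $\varphi=0<\theta$. On $(a,1)$, $\theta$ decreases to zero and $\varphi$ increases from zero, so they cross once. Their common value $x$ satisfies $(1-e^{-x})/x=\lambda$ and $(e^x-1)/x=\lambda/a$. Dividing gives $e^{-x}=a$, so $\lambda=\lambda_c$. The rest follows from Theorem~\ref{thm:main}, since above the threshold $\tau_\gamma/\tau_\tr\to1+\gamma(\varphi-\theta)/\theta>1+\delta$. For the bound on $\cA_\gen$, use $\operatorname{Erf}(z/\sqrt2)\le z$.
\end{proof}

For the $95\%$ convention of~\cite{levi}, $\lambda_c\approx0.9748$. At $\lambda=0.99$ the limiting ratio $\tau_\gen/\tau_\tr$ is about $4$, and this ratio diverges as $\lambda\to1$.

\subsubsection{The two costs add}

A learner could try to approach the teacher and interpolate the remaining error during the same epochs, aiming at the rate $\theta+\varphi$. It could also wait to see which samples are easiest to fit. The next theorem rules out any gain in rate from either idea.

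\begin{theorem}\label{thm:add}
Fix $\lambda>0$, $a\in(0,1)$, $\theta'>\theta$ and $\varphi'>\varphi$. There is $c>0$ such that for every $\tau\ge1$ and every learner with $\tau$ epochs, with high probability some $t\in[0,\tau]$ satisfies both
\begin{equation}\label{eq:add}
\cL_\gen\ge\frac c{\tau^2}\,e^{-\theta't}
\qquad\text{and}\qquad
\min_{|I|\ge aN}\cL_I(T-S)\ge\frac c{\tau^2}\,e^{-\theta't-\varphi'(\tau-t)} .
\end{equation}
\end{theorem}

The proof attaches a growing sequence of subspaces to an arbitrary learner. They play the role that Krylov spaces play for gradient methods.

\begin{proposition}\label{prop:flag}
Under the assumptions of Theorem~\ref{thm:add} there are $K$ and $C$, independent of $\tau$, with the following property. Take a deterministic learner with $\tau$ epochs and put $R=K\tau$. On an extension of the probability space there are random subspaces $0=W_0\subseteq\dots\subseteq W_R$ such that, with $V_s=W_s+\R T$ and $V_{-1}=0$, the following hold with high probability.
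\begin{enumerate}
\item[(i)] $S\in W_R$.
\item[(ii)] $\dist(T,W_s)^2\ge C^{-1}e^{-\theta's/K}$ for $0\le s\le R$.
\item[(iii)] $\dist(D,V_{s-1})^2\le Ce^{\varphi'(R-s)/K}\cL_I(D)$ for all $0\le s\le R$, all $D\in V_R$ and all $|I|\ge aN$.
\end{enumerate}
\end{proposition}

The three parts are proved in Appendices~\ref{app:flag}, \ref{app:gen} and~\ref{app:mem}.

\begin{proof}[Proof of Theorem~\ref{thm:add}]
For each $d$, fix a seed for which the probability that \eqref{eq:add} fails is at least its average. We may therefore assume that the learner is deterministic.

Work on the event of Proposition~\ref{prop:flag}. Since $T\notin W_R$, there is a linear functional $\zeta$ on $V_R$ with $\zeta(w+xT)=x$ for $w\in W_R$. By (ii),
\[
|\zeta(v)|^2\le Ce^{\theta's/K}\|v\|^2\qquad(v\in V_s).
\]
Let $D=T-S$, and let $D_s$ be its orthogonal projection on $V_s$. By (i),
\[
1=\zeta(D)=\sum_{s=0}^R\zeta(D_s-D_{s-1}).
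\]
Hence some $s$ satisfies
\[
\|D_s-D_{s-1}\|^2\ge \frac{e^{-\theta's/K}}{C(R+1)^2}.
\]
The left side is at most $\cL_\gen$. It is also at most $\dist(D,V_{s-1})^2$, which (iii) bounds for every $I$. Take $t=s/K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $u=\log(1/\epsilon)$. For the upper bounds, apply Proposition~\ref{prop:upper} with $\delta$ arbitrarily small. The choice $t_1=u/(\theta-\delta)+O(1)$, $t_2=0$ meets all three goals. When $\varphi>\theta$, take instead
\[
t_1=\frac{\gamma u}{\theta-\delta}+O(1),\qquad t_2=\frac{(1-\gamma)u}{\varphi-\delta}+O(1)
\]
for $\tau_\gamma$, and the same with $\gamma=0$ for $\tau_\tr$.

For the lower bounds, suppose that a learner with $\tau\le u/\theta$ epochs meets the third goal with probability not tending to zero. The event $\cA_\tr\ge a$ gives a set $I$ with $|I|\ge aN$ and $\cL_I\le\epsilon$. By Theorem~\ref{thm:add}, some $t\in[0,\tau]$ satisfies
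\[
\theta't\ge\gamma u-O(\log u),\qquad \theta't+\varphi'(\tau-t)\ge u-O(\log u).
\]
The implied constants do not depend on the learner. With $\chi=\max(\theta',\varphi')$, it follows that
\[
\chi\tau\ge u+(\chi-\theta')t-O(\log u)\ge(1-\gamma)u+\frac{\chi\gamma u}{\theta'}-O(\log u).
\]
Now take $\theta'$ and $\varphi'$ arbitrarily close to $\theta$ and $\varphi$. The same argument with $\gamma=0$ treats $\tau_\tr$. For $\tau_\gen$, use only the first inequality of \eqref{eq:add} and $t\le\tau$.
\end{proof}

\subsubsection{Interpretation}

The threshold is computational. Memorizing students exist as soon as $\lambda>a$, because $aN$ equations then leave an affine space of solutions. For $a<\lambda<\lambda_c$ this gives no advantage to leading order, since the teacher is found faster. For $\lambda>\lambda_c$, discarding a fraction $1-a$ of the samples takes the problem far enough past the interpolation threshold that the smaller system is the easier one. The memory restriction is needed: for $\lambda<1$, an algorithm with $O(d^2\log d)$ bits can store the data and reach both goals in one epoch.

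Above $\lambda_c$, a learner that fits as early as possible must output a memorizing student, and it cannot generalize before $\tau_\gen$. It can avoid this delay only by fitting later. Both optimal times can be attained to leading order in one run, by executing the two strategies in parallel and switching the output when the slower one is ready. During the delay, that learner makes progress towards the teacher which its output does not show.

\section{Generalizations}

\subsection{At and beyond the interpolation threshold}

Proposition~\ref{prop:upper} and Theorem~\ref{thm:add} hold for every $\lambda>0$. They give the fitting time in the overparameterized regime as well.

\begin{corollary}\label{cor:critical}
For $\lambda\ge1$ and $a\in(0,1)$, we have $\tau_\tr\sim\log(1/\epsilon)/\varphi$ as $\epsilon\to0$. At $\lambda=1$, we have $\tau_\gen=\Theta(1/\epsilon)$.
\end{corollary}

\begin{proof}
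Here $\theta=0<\varphi$. The first claim follows from Proposition~\ref{prop:upper} with $t_1=0$, and from Theorem~\ref{thm:add} with $\theta'<\varphi$.

For $\lambda=1$, take $K=5$, so that $b=1/5$. In the cyclic version of \eqref{eq:alg}, each increment $J_r-J_{r-1}$ with $r\ge K$ is the average of the previous $K$ increments, which are positive. So $J_r$ grows at least linearly, and $\tau_\gen=O(1/\epsilon)$ by Lemma~\ref{lem:alg}.

Conversely, the numbers $e_r=K/(3(r+K))$ satisfy \eqref{eq:super} in Appendix~\ref{app:gen}, because $3(K-1)/(2K)>1$. Lemma~\ref{lem:far} and $S\in W_R$ then give $\cL_\gen\ge1/(3(\tau+1))$ with high probability. Randomized learners are handled by fixing the seed as before.
\end{proof}

\subsection{Learners with larger working memory}

The proofs use the memory bound only at the $K$ block boundaries in each epoch, where $K$ is the constant of Proposition~\ref{prop:flag}. Theorem~\ref{thm:add} therefore also holds when the learner may hold the whole current block, perform any computation on it, and consult all its earlier boundary states. This includes exact projections and second order steps within a block.

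\section{Discussion}

Whether memorization outruns understanding has an exact answer in this model. Up to $\lambda_c$, the best possible fitting and generalization times agree to leading order, in line with the interpretation of~\cite{levi}. Beyond $\lambda_c$ they separate, and the students that fit first are provably far from the teacher. These statements concern optimal learners. They do not say that plain gradient descent memorizes in this range.

The results have several limits. The number of epochs is fixed before $d\to\infty$, the order of the data does not change between epochs, and the output is linear. Some restriction on the output is necessary, since a lookup table of the labels fits in subquadratic memory. We also use rotational invariance of both the inputs and the teacher. It remains open to find the threshold under random reshuffling or correlated inputs, and to determine the delay below $\lambda_c$ more precisely than $o(\log(1/\epsilon))$.

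\appendix

\section{Derivation of the losses for the explicit learner}\label{app:alg}

\begin{proof}[Proof of Lemma~\ref{lem:alg}]
Put $z_r=J_rT-U_r$, $\delta_r=z_r-z_{r-1}$ and $j_r=J_r-J_{r-1}$. Thus $\delta_0=T$, $j_0=1$, and every $j_r$ is positive. For $r\ge1$, with $G=X_{k(r)}/\sqrt d$, define
\[
w_r=z_{r-1}-z_{r'-1}=\sum_{s=r'}^{r-1}\delta_s,\qquad h_r=Gz_{r-1},
\]
and set $h_0=0$. Then \eqref{eq:alg} becomes
\begin{equation}\label{eq:queries}
Gw_r=h_r-h_{r'},\qquad G^Th_r=b\,w_r-\delta_r .
\end{equation}
We show by induction that the Gram matrix of the $\delta_r$ converges to $\operatorname{diag}(j_r)$, and that the same holds for the $h_r$ belonging to any one block. All limits are in probability, and $\|G\|=O(1)$ with high probability.

We use Gaussian conditioning~\cite{bolthausen,bm} in the following form. Suppose $G$ has been multiplied adaptively on the right by vectors spanning $\mathcal W$, and on the left by vectors spanning $\mathcal H$. Given the results, $P_{\mathcal H^\perp}GP_{\mathcal W^\perp}$ has the law of $P_{\mathcal H^\perp}\tilde GP_{\mathcal W^\perp}$, where $\tilde G$ is an independent copy of $G$. Here and below, $P$ denotes orthogonal projection.

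By induction, $\|w_r\|^2\to j_r/b$, and $w_r$ is asymptotically orthogonal to $w_s$ for every earlier visit $s$ to the same block. For such $s$,
\[
\langle h_s,Gw_r\rangle=\langle b\,w_s-\delta_s,w_r\rangle\to-j_{s}\one\{s=r'\}.
\]
So the projection of $Gw_r$ on the span of these $h_s$ is $-h_{r'}+o(1)$. By \eqref{eq:queries} and conditioning, $h_r$ is within $o(1)$ of a vector $\cN(0,\|w_r\|^2\Id_{m_k}/d)$ drawn independently given the past. Its squared norm tends to $j_r$, and it is asymptotically orthogonal to the earlier $h_s$.

Next, for visits $s\le r$ to this block,
\[
\langle w_s,G^Th_r\rangle=\langle h_s-h_{s'},h_r\rangle\to j_r\one\{s=r\}.
\]
So the projection of $G^Th_r$ on the span of these $w_s$ is $b\,w_r+o(1)$. Hence $\delta_r$ is within $o(1)$ of a fresh vector $\cN(0,\|h_r\|^2\Id_d/d)$. This completes the induction.

It follows that $\|z_r\|^2\to J_r$, which is the first claim. For the second, append a visit to block $k$ at step $r+1$. Then $\|X_kz_r\|^2/d\to j_{r+1}=b(J_r-J_{r_k-1})$.
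\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $K'=\lfloor aK\rfloor+1$, and define real numbers $\theta_K,\varphi_K$ by
\[
b\sum_{i=1}^Ke^{-\theta_Ki/K}=1,\qquad b\sum_{i=1}^{K'}e^{\varphi_Ki/K'}=1 .
\]
These are Riemann sums, so $\theta_K\to\rho(\lambda)$ and $\varphi_K\to-\rho(\lambda/a)$. Fix $K$ such that both errors are below $\delta$.

In the first phase, $j_r=b\sum_{i=1}^Kj_{r-i}$ for $r\ge K$. Induction gives $j_r\ge ce^{\theta_Kr/K}$. The value $J_*$ at the end of this phase is therefore at least $\max(1,ce^{\theta_Kt_1})$.

In the first epoch of the second phase, $j_r\le b(1+b)^KJ_*$. After that, $j_r=b\sum_{i=1}^{K'}j_{r-i}$, where only performed updates are counted. By induction, the increments in epoch $t$ of this phase are at most $CJ_*e^{-\varphi_Kt}$.

By Lemma~\ref{lem:alg}, the limiting test loss is at most $1/J_*$. The limiting mean squared residual on each of the first $K'$ blocks is at most $\min(1,Ce^{-\varphi_Kt_2})/J_*$. If this is less than $(K'/K-a)\epsilon/2$, Markov's inequality gives $\cA_\tr\ge a$ with high probability.

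Finally, the gradient term in \eqref{eq:alg} can be accumulated sample by sample. There are a fixed number of linear updates, whose norms are bounded with high probability. Rounding to $O(\log d)$ bits per coordinate thus changes the output by $o(1)$, and does not affect the limits in Lemma~\ref{lem:alg}.
\end{proof}

\section{Construction of the subspaces}\label{app:flag}

Fix $K$ with $b<1/4$, a deterministic learner, and $R=K\tau$. In \emph{round} $r\in\{1,\dots,R\}$ the learner reads block $k(r)\equiv r\pmod K$. Its state after the round is a function of its previous state and that block. We may assume $M\ge d$. Put
\[
\Lambda=e^{\sqrt M},\qquad\Lambda_*=\Lambda^{K+R+1},\qquad\omega_r=(2^M\Lambda_*)^{-r}.
\]
Then $\Lambda\to\infty$, while $\Lambda$ and $\Lambda_*$ are $e^{o(d)}$.

\paragraph{Smoothing}
Add independent $\cN(0,\sigma^2)$ noise to the labels, once and for all. For fixed $d$, a single noiseless block has an absolutely continuous law, because $m_k\le d$. Translation is continuous in $L^1_{\rm loc}$. So any finitely valued Borel function of the block is unchanged with probability tending to one as $\sigma\to0$.

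There are finitely many rounds and states. We can thus choose $\sigma=\sigma_d>0$ so that the output is unchanged with probability at least $1-1/d$. Proposition~\ref{prop:flag} refers only to the inputs, the teacher and the output, so we work with the noisy labels from now on. No estimate below depends on $\sigma$.

\paragraph{Averaging over rotations}
Write a block as $B=(X,y)$. Let $\nu$ be standard Gaussian measure in $X$ times Lebesgue measure in $y$. Given $T$, the blocks are independent with laws $\ell(B|T)\,\nu(dB)$, where $\ell(B|T)$ is the $\cN(XT,\sigma^2\Id)$ density at $y$.

An orthogonal matrix $g$ acts by $gB=(Xg^{-1},y)$. This action preserves $\nu$, and $\ell(gB|gT)=\ell(B|T)$. Let $\cO_W$ be the group of orthogonal matrices that fix the subspace $W$ pointwise, and let
\[
\Av_Wf(B)=\int_{\cO_W}f(gB)\,dg
\]
be the Haar average. This operator is symmetric with respect to $\nu$ and preserves almost everywhere inequalities. For $W\subseteq W'$ we have $\Av_W\Av_{W'}=\Av_W$.

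Call a pair $(\Omega,W)$, with $\Omega$ a Borel set of blocks, \emph{$\omega$-regular} if $\Av_W\one_\Omega\ge\omega$ on $\Omega$ and, for each $W'\supseteq W$,
\begin{equation}\label{eq:regular}
\Av_{W'}\one_\Omega\le\Lambda^{\dim W'-\dim W}\,\Av_W\one_\Omega\qquad\nu\text{-a.e.}
\end{equation}

\begin{lemma}\label{lem:partition}
Let $W^\circ$ be a subspace and $\omega\in(0,1]$. Every Borel set of blocks has a countable Borel partition into sets $\Omega_\infty,\Omega_1,\Omega_2,\dots$ with these properties. First, $\Av_{W^\circ}\one_{\Omega_\infty}<\omega$ almost everywhere. Second, each other part $\Omega_i$ forms an $\omega$-regular pair with a subspace $W^{(i)}\supseteq W^\circ$ of dimension at most $\dim W^\circ+\log(1/\omega)/\log\Lambda$.
\end{lemma}

\begin{proof}
Suppose $\Av_{W^\circ}\one_\Omega\ge\omega$ on a set of positive measure. Choose $W\supseteq W^\circ$, with $j=\dim W-\dim W^\circ$ as large as possible, such that
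\[
Y=\{\Av_W\one_\Omega\ge\omega\Lambda^j\}
\]
has positive measure. Then $\omega\Lambda^j\le1$. The set $Y$ is $\cO_W$-invariant, so $\Av_{W'}\one_{\Omega\cap Y}=\one_Y\Av_{W'}\one_\Omega$ for all $W'\supseteq W$. In particular, $\Omega\cap Y$ has positive measure. If $\dim W'=\dim W+i$ with $i\ge1$, maximality gives
\[
\Av_{W'}\one_{\Omega\cap Y}\le\omega\Lambda^{j+i}\one_Y\le\Lambda^i\Av_W\one_{\Omega\cap Y}\qquad\text{a.e.}
\]
Thus $(\Omega\cap Y,W)$ is $\omega$-regular.

Now take a maximal disjoint family of subsets of the given set that have positive measure and the second property. It is countable because $\nu$ is $\sigma$-finite. By the previous paragraph, the remainder has the first property.
\end{proof}

\paragraph{The refined history}
We define a countably valued history $\pi_r$. Each value corresponds to an event $\{B_k\in\Omega_k\text{ for all }k\}$ and determines $W_0\subseteq\dots\subseteq W_r$. If $r_k$ is the last round that read block $k$, then $(\Omega_k,W_{r_k})$ is $\omega_{r_k}$-regular. Initially $r_k=0$, $W_0=0$, and $\Omega_k$ is the whole space.

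In round $r$, split $\Omega_{k(r)}$ into at most $2^M$ sets according to the learner's next state. Apply Lemma~\ref{lem:partition} to each, with $\omega=\omega_r$ and $W^\circ=W_{r-1}$. In round $R$ use $W^\circ=W_{R-1}+\R S$ instead, where $S$ is the output of that state. The history records the state and the part containing $B_{k(r)}$. This part becomes the new $\Omega_{k(r)}$, and its subspace becomes $W_r$.

If the part is $\Omega_\infty$, we say that the construction \emph{aborts}, and we freeze the history and the subspace. Without an abort, $S\in W_R$. In all cases $\dim W_R=O(\sqrt M)=o(d)$.

For a history without abort, define
\[
F_k(T)=\int\one_{\Omega_k}\,\ell(\cdot|T)\,d\nu,\qquad
\bar F_k(T)=\int(\Av_{W_{r_k}}\one_{\Omega_k})\,\ell(\cdot|T)\,d\nu .
\]
The function $\bar F_k$ is $\cO_{W_{r_k}}$-invariant. Since $\ell(\cdot|T)$ is invariant under rotations fixing $T$, applying \eqref{eq:regular} with $W'=W_{r_k}+\R T$ gives
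\begin{equation}\label{eq:FF}
F_k(T)\le\Lambda\bar F_k(T)\qquad\text{for every }T.
\end{equation}
Let $p$ be the density of $T$. On histories without abort, $(\pi_r,T)$ has density $p\prod_kF_k$. Let $Q_r$ be the measure on the same set with density $p\prod_k\bar F_k$. The true law is then at most $\Lambda^KQ_r$.

Fix $\pi_{r-1}$, put $k=k(r)$, and let $H(T)\ge0$ be $\cO_{W_{r-1}}$-invariant. Then $B\mapsto\int H(T)\ell(B|T)\,dT$ is $\cO_{W_{r-1}}$-invariant too. Summing over the continuations $\pi_r$ without abort,
\begin{equation}\label{eq:step}
\sum_{\pi_r}\int H\bar F_k^{\pi_r}=\sum_{\pi_r}\int HF_k^{\pi_r}\le\int HF_k^{\pi_{r-1}}\le\Lambda\int H\bar F_k^{\pi_{r-1}} .
\end{equation}
Taking $H=p\prod_{j\ne k}\bar F_j$ shows that $Q_r$ has total mass at most $\Lambda^r$.

\begin{lemma}\label{lem:good}
With high probability there is no abort, and after every round $r$ the block $k=k(r)$ satisfies
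\begin{equation}\label{eq:dense}
\Av_{V_r}\one_{\Omega_k}(B_k)\ge\Lambda_*^{-1}\,\Av_{W_r}\one_{\Omega_k}(B_k).
\end{equation}
\end{lemma}

\begin{proof}
Let $(\Omega,W)$ be the pair of block $k$ before round $r$, and let $\Omega_\infty\subseteq\Omega$ be one of the remainders. The set $\{\Av_W\one_\Omega\ge\omega_{r-1}\}$ is $\cO_W$-invariant and contains $\Omega$. Hence
\[
\Av_{W^\circ}\one_{\Omega_\infty}\le\frac{\omega_r}{\omega_{r-1}}\Av_W\one_\Omega\qquad\text{a.e.}
\]
In the probability of landing in $\Omega_\infty$, apply \eqref{eq:FF} to the other blocks. As in \eqref{eq:step}, invariance then lets us replace $\one_{\Omega_\infty}$ by $\Av_{W^\circ}\one_{\Omega_\infty}$. Summing over histories and states, the probability of aborting in round $r$ is at most
\[
\Lambda^{K-1}\,2^M\frac{\omega_r}{\omega_{r-1}}\,\Lambda^{r-1}\le\Lambda^{-1}.
\]

Next fix $\pi_r$ and $T$. The set $Y$ of blocks violating \eqref{eq:dense} is $\cO_{V_r}$-invariant, as is $\ell(\cdot|T)$. So
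\[
\int_Y\one_{\Omega_k}\,\ell(\cdot|T)\,d\nu=\int_Y(\Av_{V_r}\one_{\Omega_k})\,\ell(\cdot|T)\,d\nu\le\Lambda_*^{-1}\bar F_k(T).
\]
Thus \eqref{eq:dense} fails in round $r$ with probability at most $\Lambda^{K-1}\Lambda_*^{-1}\Lambda^r\le\Lambda^{-1}$. A union bound over the $R$ rounds finishes the proof.
\end{proof}

This proves part (i) of Proposition~\ref{prop:flag}.

\section{Derivation of the bound on understanding}\label{app:gen}

\begin{lemma}\label{lem:far}
Let $e_1,\dots,e_R$ be positive constants such that, for every $r$,
\begin{equation}\label{eq:super}
\frac{1-b}{e_r}>1+b\sum_{s=\max(1,r-K+1)}^{r-1}\frac1{e_s}.
\end{equation}
Then, with high probability, $\dist(T,W_r)^2\ge e_r$ for all $1\le r\le R$.
\end{lemma}

\begin{proof}
We first record a monotonicity property. Let $W=W_{r_j}$ and $n=\dim W^\perp$, so that $n>m_j+2$ for large $d$. Write $T=w+xv$, with $w\in W$, $x>0$ and $v\in W^\perp$ a unit vector. Then $\bar F_j(T)$ is a nonnegative mixture, over blocks $B$, of the averages of $\ell(B|w+xv')$ over unit vectors $v'\in W^\perp$.

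For fixed $B$ and $w$, this likelihood depends only on the projection of $xv'$ on a fixed subspace of $W^\perp$ of dimension $m_j$. That projection has density
\[
c_{n,m_j}\,x^{-m_j}\big(1-\|z\|^2/x^2\big)_+^{(n-m_j-2)/2}.
\]
Consequently,
\begin{equation}\label{eq:mono}
x^{m_j}\bar F_j(w+xv)\ \text{ is nondecreasing in $x$ and independent of $v$.}
\end{equation}

Let $\mathcal B_r$ be the event that $\dist(T,W_s)^2<e_s$ for some $1\le s\le r$. Fix $\pi_r$ and put $k=k(r)$. The restriction of $Q_r$ to this history is a nonnegative mixture, over $B=(X,y)$, of the measures with densities
\[
q(T)=p(T)\,\ell(B|T)\prod_{j\ne k}\bar F_j(T).
\]
Let $Y=\ker X\cap W_r^\perp$, which has dimension at least $(1-b-o(1))d$. For $t>0$, let $\Phi$ be the linear map that multiplies $Y$ by $\sqrt{1+t}$ and fixes $Y^\perp$.

For $T\in\mathcal B_r\setminus\mathcal B_{r-1}$ we have $\|P_YT\|^2<e_r$. Therefore
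\[
\ell(B|\Phi T)=\ell(B|T),\qquad p(\Phi T)\ge e^{-dte_r/2}p(T),\qquad
\bar F_j(\Phi T)\ge\Big(1+\frac{te_r}{e_{r_j}}\Big)^{-m_j/2}\bar F_j(T).
\]
The last inequality follows from \eqref{eq:mono} for blocks $j\neq k$ that have been read. For unread blocks $\bar F_j\equiv1$. Changing variables,
\[
\int q\ \ge\ \exp\Big\{\frac d2\Big[(1-b)\log(1+t)-te_r\Big(1+b\sum_s\frac1{e_s}\Big)-o(1)\Big]\Big\}\int_{\mathcal B_r\setminus\mathcal B_{r-1}}q ,
\]
where the sum is the one in \eqref{eq:super}. For a small fixed $t$, the bracket is bounded below by a positive constant, uniformly in $B$ and $\pi_r$. Hence $Q_r(\mathcal B_r\setminus\mathcal B_{r-1})\le e^{-cd}\Lambda^r$ for some $c>0$.

The indicator of $\mathcal B_{r-1}$ is $\cO_{W_{r-1}}$-invariant, so \eqref{eq:step} gives $Q_r(\mathcal B_{r-1})\le\Lambda Q_{r-1}(\mathcal B_{r-1})$. By induction, $Q_R(\mathcal B_R)\le R\Lambda^Re^{-cd}$. The probability of $\mathcal B_R$ without an abort is at most $\Lambda^K$ times this, which tends to zero.
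\end{proof}

Since $\theta'>\rho(\lambda)$, we have $b\sum_{i=0}^{K-1}e^{-\theta'i/K}<1$ for all large $K$. Then $e_r=C^{-1}e^{-\theta'r/K}$ satisfies \eqref{eq:super} for a large constant $C\ge2$ that does not depend on $R$. Also $\|T\|^2\ge1/2$ with high probability. This proves part (ii) of Proposition~\ref{prop:flag}.

\section{Derivation of the bound on memorization}\label{app:mem}

The idea is that directions added while other blocks are being read act on block $k$ as fresh noise. This noise can be cancelled only by directions added in later rounds of block $k$, and those in turn create noise on the other blocks. This gives a renewal inequality. Selecting the samples adaptively can break the inequality, but only at a bounded number of scales.

Since $\varphi'>\varphi$, we have $(a/\lambda)(e^{\varphi'}-1)/\varphi'>1$. Fix $\eta\in(0,1/100)$ so small that $\beta_{\min}:=(a-2\eta)/\lambda>\eta$ and
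\begin{equation}\label{eq:eta}
(1-8\eta)\Big(e^{-\varphi'\eta/\beta}\,\beta\,\frac{e^{\varphi'}-1}{\varphi'}-\eta\Big)\ge1\qquad\text{for all }\beta\ge\beta_{\min}.
\end{equation}
Take $K$ large enough for Appendix~\ref{app:gen} and for $b\le\eta^2/25$. Constants below may depend on $\lambda,a,\varphi',\eta,K$, but not on $R$.

With high probability, the singular values of $X_k/\sqrt d$ lie within $o(1)$ of $[1-\sqrt b,1+\sqrt b]$~\cite{ds}. So, with high probability,
\begin{equation}\label{eq:spec}
(1-\eta/2)\,\Id\preceq X_kX_k^T/d\preceq(1+\eta/2)\,\Id\qquad\text{for all }k.
\end{equation}

\subsection{Fresh noise}

For each $s\in\{0,\dots,R\}$, choose an orthonormal basis of $V_s\cap V_{s-1}^\perp$ as a measurable function of $(T,\pi_s)$. Fix a possible sequence of dimensions of these spaces, and a unit vector of coefficients. On the event that the dimensions match, the coefficients define a unit vector $D\in V_R$.

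Set $V_s=0$ for $s<0$, $V_s=V_R$ for $s>R$, and $D_s=P_{V_s}D$. The lengths $\|D_s-D_{s-1}\|$ are deterministic. Let $\cG$ be the event that the dimensions match, there is no abort, and \eqref{eq:dense} and \eqref{eq:spec} hold throughout.

Extend $k(u)\equiv u\pmod K$ to all integers. For $-K<u\le R$ and $k=k(u)$, let
\[
v_u=D_{u+K-1}-D_u
\]
be the part of $D$ added between two rounds of block $k$. Let $\cF_u$ be generated by $T$ and $\pi_{\min(u+K-1,R)}$ and, if $u\ge0$, also by
\[
(y_k,\ X_kX_k^T,\ X_kP_{V_u}).
\]
This triple specifies exactly the $\cO_{V_u}$-orbit of $B_k$. We have $\cF_u\subseteq\cF_{u+K}$, and both $v_u$ and the restriction of $X_k$ to $V_u$ are $\cF_u$-measurable.

Let $\cG_u\supseteq\cG$ be the following event in $\cF_u$. The history recorded in $\cF_u$ has no abort and has matching dimensions. If $u\ge0$, \eqref{eq:spec} holds for block $k$. If $u\ge1$, \eqref{eq:dense} holds at round $u$.

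\begin{lemma}\label{lem:fresh}
For large $d$, on $\cG_u$, the conditional law of $X_kv_u$ given $\cF_u$ is at most $2\Lambda^2\Lambda_*$ times $\cN(0,\|v_u\|^2\Sigma)$. Here $\Sigma\preceq(1+\eta)\Id$ is $\cF_u$-measurable, and every principal submatrix of $\Sigma$ has at most $\dim V_u$ eigenvalues below $1-\eta$.
\end{lemma}

\begin{proof}
For $u<0$ the block has not been read. So $X_k$ is independent of $\cF_u$, and we take $\Sigma=\Id$.

Let $u\ge0$, and abbreviate $V=V_u$, $W=W_u$, $v=v_u$ and $\Omega=\Omega_k$. Given $T$ and the history, the law of $B_k$ is proportional to $\one_\Omega\,\ell(\cdot|T)\,\nu$. The measure $\ell(\cdot|T)\,\nu$ is $\cO_V$-invariant. So the conditional expectation of $f(B_k)$ given $\cF_u$ is $\Av_V(f\one_\Omega)/\Av_V\one_\Omega$, evaluated at $B_k$.

If $f\ge0$ depends only on $Xv$, it is $\cO_{V+\R v}$-invariant. Since $\dim(V+\R v)\le\dim W+2$, regularity gives
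\[
\Av_V(f\one_\Omega)=\Av_V\big(f\,\Av_{V+\R v}\one_\Omega\big)\le\Lambda^2\,(\Av_W\one_\Omega)\,\Av_Vf\qquad\text{a.e.}
\]
By \eqref{eq:dense}, which is trivial for $u=0$, the conditional expectation is at most $\Lambda^2\Lambda_*\Av_Vf(B_k)$.

Under the Haar average, $Xv$ has the law of $\|v\|Xv'$, with $v'$ uniform on the unit sphere of $V^\perp$. Put $n=\dim V^\perp$. The vector $Xv'$ depends on only $m=m_k\le n/2$ orthonormal coordinates of $v'$. Relative to standard Gaussian measure, $m$ coordinates of $\sqrt n\,v'$ have density
\[
\frac{\chi_{n-m}(n-\|z\|^2)}{\chi_n(n)},
\]
where $\chi_j$ is the chi-squared density with $j$ degrees of freedom. By Stirling's formula, $\sup\chi_j$ and $\chi_j(j)$ are both asymptotic to $(4\pi j)^{-1/2}$. So this ratio is at most $2$ for large $d$.

The domination follows, with $\Sigma=X_kP_{V^\perp}X_k^T/n$. The spectral claims follow from \eqref{eq:spec}, because $n=(1-o(1))d$ and $X_kP_VX_k^T$ is positive semidefinite of rank at most $\dim V$.
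\end{proof}

For $u<u'\le R$ with $u'\equiv u\pmod K$, or for $u'=\infty$, define
\[
\xi_{u,u'}=X_k\Big(D_u+\sum_wv_w\Big),\qquad f_{u,u'}=\sum_w\|v_w\|^2 .
\]
Both sums run over $w\equiv u\pmod K$ with $u\le w<u'$ and $w\le R$. For a set $I_k$ of rows of block $k$, write $\|\cdot\|_{I_k}$ for the Euclidean norm on those rows.

\begin{lemma}\label{lem:scales}
There are constants $c_0>0$ and $n_*\in\mathbb N$ with the following property. Outside an event of probability $O_R(2^{-\min_km_k})$, on $\cG$, these statements hold for all $k$ and all $I_k$ with $|I_k|\ge\eta m_k$.
\begin{enumerate}
\item[(a)] $\|\xi_{u,\infty}\|_{I_k}^2\ge c_0|I_k|f_{u,\infty}$ for every $u\in(-K,R]$ with $k(u)=k$.
\item[(b)] There do not exist $n_*$ disjoint intervals $[u,u')$ of block $k$ with $f_{u,u'}>0$ and
\begin{equation}\label{eq:dip}
\|\xi_{u,u'}\|_{I_k}^2\le(1-2\eta)|I_k|f_{u,u'} .
\end{equation}
\end{enumerate}
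The bound is uniform in the dimensions and the coefficient vector.
\end{lemma}

\begin{proof}
Fix $I_k$. Let $n$ be $|I_k|$ minus the fixed value of $\dim V_R$, so that $n=|I_k|-o(d)$. Put $\vartheta=(1-\eta)/(1+\eta)$. Let $g\sim\cN(0,x\Sigma)$, with $\Sigma$ as in Lemma~\ref{lem:fresh}. For $t>0$ define $t'$ by $1/t'=1/t+(1+\eta)x$. The Gaussian integral gives, for every $z$,
\[
\E\,e^{-t\|z+g\|_{I_k}^2/2}\le\big(1+(1-\eta)tx\big)^{-n/2}e^{-t'\|z\|_{I_k}^2/2}\le(t'/t)^{\vartheta n/2}\,e^{-t'\|z\|_{I_k}^2/2}.
\]
The second step is Bernoulli's inequality, $(t/t')^\vartheta\le1+\vartheta(t/t'-1)$.

Apply this together with Lemma~\ref{lem:fresh} to the terms of $\xi_{u,u'}$, starting with the last. The ratios $t'/t$ telescope, and there are at most $R+1$ terms. Hence
\[
\E\Big[e^{-t\|\xi_{u,u'}\|_{I_k}^2/2}\prod_w\one_{\cG_w}\,\Big|\,\cF_u\Big]\le e^{o(d)}\big(1+(1+\eta)tf_{u,u'}\big)^{-\vartheta n/2}.
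\]
Suppose $f_{u,u'}>0$, and replace $t$ by $t/f_{u,u'}$. For constants $t,x>0$, consider the event that all these $\cG_w$ hold and $\|\xi_{u,u'}\|_{I_k}^2\le x|I_k|f_{u,u'}$. By Markov's inequality, its conditional probability given $\cF_u$ is at most
\[
\exp\Big\{\frac{|I_k|}2\big[tx-\vartheta\log(1+(1+\eta)t)\big]+o(d)\Big\}.
\]

With $x=c_0$ small and $t=1/c_0$, this is at most $4^{-m_k}$. With $x=1-2\eta$, the bracket has derivative $-\eta$ at $t=0$. A small $t$ then gives the bound $e^{-c_1m_k}$, with $c_1=c_1(\eta)>0$. These conditional bounds multiply over disjoint intervals, since the event for $[u,u')$ belongs to $\cF_{u'}$. For $n_*=\lceil\log4/c_1\rceil$ intervals, the product is at most $4^{-m_k}$.

Finally, take a union bound over the at most $2^{m_k}$ sets $I_k$, and over the $O_R(1)$ choices of block and intervals.
\end{proof}

\subsection{The renewal inequality}

Assume $\cG$ and the conclusions of Lemma~\ref{lem:scales}. This subsection is deterministic. Fix any $I$ with $|I|\ge aN$, let $I_k$ be its part in block $k$, and put
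\[
Z_k=\tfrac1d\|X_kD\|_{I_k}^2,\qquad Z=\sum_kZ_k,\qquad E_s=\|D-D_s\|^2 .
\]
The sequence $E_s$ is nonincreasing, with $E_s=1$ for $s<0$ and $E_R=0$. We prove that
\begin{equation}\label{eq:goal}
E_s\le C_*\,e^{\varphi'(R-s)/K}Z\qquad(-1\le s\le R)
\end{equation}
for a constant $C_*\ge1$.

Call block $k$ \emph{active} if $|I_k|\ge\eta m_k$. Set $\beta_k=|I_k|/d$ for active blocks, and $\beta_k=0$ for the others. For large $d$, active blocks satisfy $\eta b/2\le\beta_k\le\eta$, and $\beta:=\sum_k\beta_k\ge\beta_{\min}$. In particular, at least two blocks are active.

Split $E_u=f_u+o_u$, where $f_u=f_{u,\infty}$ and
\[
o_u=\sum_{l\ge1}\|D_{u+lK}-D_{u+lK-1}\|^2
\]
is the contribution of the later rounds of block $k=k(u)$. Then
\begin{equation}\label{eq:own}
o_u\le E_{u+K-1},\qquad\sum_{u=s-K+1}^so_u=E_s .
\end{equation}
The vector $X_kD-\xi_{u,\infty}$ is $X_k$ applied to a vector of squared norm $o_u$. By \eqref{eq:spec},
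\begin{equation}\label{eq:control}
\tfrac1d\|\xi_{u,\infty}\|_{I_k}^2\le\Big(\sqrt{Z_k}+\sqrt{(1+\eta)o_u}\Big)^2\le\frac2\eta Z_k+(1+\eta)^2o_u .
\end{equation}

\paragraph{Step 1: a single round gains a bounded factor}
If $k(u)$ is active, Lemma~\ref{lem:scales}(a) and \eqref{eq:control} give $E_u\le C(o_u+Z)$. For $0\le s\le R$, some $u\in[s-K+1,s-1]$ has an active block. Monotonicity and \eqref{eq:own} then give
\begin{equation}\label{eq:crude}
E_{s-1}\le C(E_s+Z).
\end{equation}

\paragraph{Step 2: selecting samples helps at boundedly many scales}
Call $u\in(-K,R]$ \emph{exceptional} if $k=k(u)$ is active and
\[
\tfrac1d\|\xi_{u,\infty}\|_{I_k}^2<\beta_k(f_u-3\eta E_u).
\]
Choose $\kappa\in(0,\eta)$ with $2\sqrt{2\kappa}+3\kappa\le\eta^2b/2$. Suppose that $u$ is exceptional, and that a later round $u'$ of the same block has $E_{u'}\le\kappa E_u$. Then $f_{u,u'}\ge f_u-\kappa E_u>0$. By \eqref{eq:spec}, $\|\xi_{u,\infty}-\xi_{u,u'}\|^2\le2\kappa dE_u$. Therefore
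\begin{align*}
\tfrac1d\|\xi_{u,u'}\|_{I_k}^2
&\le\beta_k(f_u-3\eta E_u)+(2\sqrt{2\kappa}+2\kappa)E_u\\
&\le\beta_k(f_u-\kappa E_u-2\eta E_u)\le(1-2\eta)\beta_kf_{u,u'} .
\end{align*}
So $[u,u')$ satisfies \eqref{eq:dip}.

For each block, let $u_1$ be its first exceptional round. Let $u_{i+1}$ be its first exceptional round with $E_{u_{i+1}}\le\kappa E_{u_i}$. By Lemma~\ref{lem:scales}(b), this sequence has at most $n_*$ terms. Consequently, the values $\log E_u$ at all exceptional rounds lie in at most $Kn_*$ intervals, each of length $\log(1/\kappa)$.

\paragraph{Step 3: decay away from those scales}
Let $s_*$ be the first $s\ge-1$ with $E_s\le2Z/\eta^2$. For $s\ge s_*$, \eqref{eq:goal} is immediate. Call $s\in[0,s_*)$ \emph{ordinary} if no $u\in(s-K,s]$ is exceptional. For such $s$ and $u$, \eqref{eq:control} gives
\[
(1-3\eta)\beta_{k(u)}E_u\le\big((1+\eta)^2+\eta\big)o_u+\frac2\eta Z_{k(u)} .
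\]
Sum over $u$, and use \eqref{eq:own} together with $2Z/\eta\le\eta E_s$. The right side sums to at most $(1+5\eta)E_s$, so
\begin{equation}\label{eq:renewal}
E_s\ge(1-8\eta)\sum_{u=s-K+1}^{s-1}\beta_{k(u)}E_u .
\end{equation}

Define a clock by $t_0=0$ and $t_s-t_{s-1}=\beta_{k(s)}$, so that one epoch has length $\beta$. Put $\mu=\varphi'/\beta$. Since every $\beta_k$ is at most $\eta$,
\[
\sum_{u=s-K+1}^{s-1}\beta_{k(u)}e^{\mu(t_s-t_u)}\ge e^{-\mu\eta}\int_0^\beta e^{\mu x}dx-\eta\ge\frac1{1-8\eta},
\]
where the last step is \eqref{eq:eta}.

Suppose that all rounds in $(s_0,s_1]$ are ordinary. By monotonicity, the bound
\[
E_s\ge E_{s_0}\,e^{-\varphi'}e^{-\mu(t_s-t_{s_0})}
\]
holds for $s_0-K<s\le s_0$. By \eqref{eq:renewal} and induction, it extends to all $s\le s_1$. Since $t_{s_1}-t_{s_0}\le\beta(1+(s_1-s_0)/K)$, we obtain
\begin{equation}\label{eq:run}
E_{s_0}\le e^{2\varphi'}e^{\varphi'(s_1-s_0)/K}E_{s_1}.
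\end{equation}

\paragraph{Step 4: combining the scales}
For $0\le s<s_*$ we have $Z\le E_s$, so \eqref{eq:crude} gives $E_{s-1}\le2CE_s$. If such an $s$ is not ordinary, $E_s$ is thus within a factor $(2C)^K$ of $E_u$ for some exceptional $u$. By Step 2, the values $\log E_s$ at these rounds are covered by at most $Kn_*$ disjoint intervals of bounded total length.

Since $E_s$ is monotone, the rounds whose values lie in one interval are consecutive. The product of $E_{s-1}/E_s$ over them is at most $2C$ times the exponential of the interval's length. The other rounds in $[0,s_*)$ form at most $Kn_*+1$ runs of ordinary rounds, and \eqref{eq:run} applies to any consecutive part of a run. Multiplying these estimates,
\[
E_s\le C'e^{\varphi'(s_*-s)/K}E_{s_*-1}\qquad(-1\le s<s_*).
\]
Finally, $E_{s_*-1}\le C(2/\eta^2+1)Z$ by \eqref{eq:crude}. This proves \eqref{eq:goal}, with $C_*$ independent of $R$, $I$ and the coefficient vector.

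\subsection{Uniformity over students}

Put $A_s=(C_*e^{\varphi'(R-s)/K})^{1/2}$. For each possible sequence of dimensions, take a net of the unit sphere of coefficient vectors with mesh $\varrho=1/(2\sqrt{2K}A_{-1})$. The mesh does not depend on $d$, and $\dim V_R=o(d)$. So each net has $e^{o(d)}$ points. There are at most $(d+1)^{R+1}$ sequences of dimensions. By Lemmas~\ref{lem:good} and~\ref{lem:scales} and a union bound, with high probability \eqref{eq:goal} holds for every net point of the realized sequence and every $I$.

Write $|D|_I=(N\cL_I(D)/d)^{1/2}=\sqrt Z$. This is a seminorm, and $|D|_I\le\sqrt{2K}\|D\|$ by \eqref{eq:spec}. Let $D\in V_R$ be a unit vector, and let $D'$ be a net point within $\varrho$ of it. Inequality \eqref{eq:goal} at $s=-1$ gives
\[
|D'|_I\ge1/A_{-1}=2\sqrt{2K}\,\varrho .
\]
Hence $|D|_I\ge|D'|_I/2$ and $\varrho\le|D'|_I$. It follows that
\[
\dist(D,V_s)\le A_s|D'|_I+\varrho\le4A_s|D|_I\qquad(-1\le s\le R).
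\]
By homogeneity this holds for all $D\in V_R$. This is part (iii), and the proof of Proposition~\ref{prop:flag} is complete.\qed

\begin{thebibliography}{99}
\bibitem{bm} M.~Bayati and A.~Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{beck} A.~Beck, N.~Levi and Y.~Bar-Sinai. Grokking at the edge of linear separability. \emph{ICML}, 2025. arXiv:2410.04489.
\bibitem{bolthausen} E.~Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 2014.
\bibitem{cmw} M.~Celentano, A.~Montanari and Y.~Wu. The estimation error of general first order methods. \emph{COLT}, 2020. arXiv:2002.12903.
\bibitem{dks} Y.~Dagan, G.~Kur and O.~Shamir. Space lower bounds for linear prediction in the streaming model. \emph{COLT}, 2019. arXiv:1902.03498.
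\bibitem{ds} K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{davies} X.~Davies, L.~Langosco and D.~Krueger. Unifying grokking and double descent. Preprint, 2023.
\bibitem{dem} M.~Derezi\'nski, E.~Epperly and R.~Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
\bibitem{es} A.~El Alaoui and M.~Sellke. Algorithmic pure states for the negative spherical perceptron. \emph{J. Stat. Phys.}, 2022.
\bibitem{glmwz} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson and D.~Zuckerman. Rectangles are nonnegative juntas. \emph{SIAM J. Comput.}, 2016.
\bibitem{gpw} M.~G\"o\"os, T.~Pitassi and T.~Watson. Query-to-communication lifting for BPP. \emph{FOCS}, 2017.
\bibitem{levi} N.~Levi, A.~Beck and Y.~Bar-Sinai. Grokking in linear estimators -- a solvable model that groks without understanding. arXiv:2310.16441, 2023.
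\bibitem{liu} Z.~Liu, E.~Michaud and M.~Tegmark. Omnigrok: grokking beyond algorithmic data. \emph{ICLR}, 2023.
\bibitem{lyu} K.~Lyu, J.~Jin, Z.~Li, S.~Du, J.~Lee and W.~Hu. Dichotomy of early and late phase implicit biases can provably induce grokking. \emph{ICLR}, 2024.
\bibitem{manoel} A.~Manoel, F.~Krzakala, E.~Tramel and L.~Zdeborov\'a. Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. \emph{Allerton}, 2017.
\bibitem{minka} T.~Minka. Expectation propagation for approximate Bayesian inference. \emph{UAI}, 2001.
\bibitem{mz} A.~Montanari and K.~Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.
\bibitem{openai} OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.
\bibitem{power} A.~Power, Y.~Burda, H.~Edwards, I.~Babuschkin and V.~Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
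\bibitem{raz} R.~Raz. Fast learning requires good memory: a time-space lower bound for parity learning. \emph{FOCS}, 2016.
\bibitem{shamir} O.~Shamir. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874, 2026.
\bibitem{ssv} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. \emph{STOC}, 2019. arXiv:1904.08544.
\bibitem{song} Y.~Song and H.~Ye. How large must a model be to grok? A competition between memorisation and generalisation timescales. arXiv:2605.09724, 2026.
\bibitem{varma} V.~Varma, R.~Shah, Z.~Kenton, J.~Kram\'ar and R.~Kumar. Explaining grokking through circuit efficiency. Preprint, 2023.
\bibitem{xu} M.~Xu, G.~Vardi and I.~Safran. To grok grokking: provable grokking in ridge regression. \emph{ICML}, 2026. arXiv:2601.19791.
\end{thebibliography}

\end{document}
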